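# Tight Bounds for Partitioning Spanning Trees into Equal Forests with Few Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hierarchy of formulations for the quadratic minimum spanning tree problem, due to Pereira, Gendreau and da Cunha, builds spanning trees from forests of $K$ edges. We ask how many connected components these forests must be allowed to have. Let $c(K)$ be the least $c$ such that every tree whose number of edges is divisible by $K$ can be partitioned into forests of $K$ edges with at most $c$ components each. Those authors bounded $c(K)$ for $K\le 4$. We prove that $c(K)=(\frac13+o(1))\log_2K$. We also show that the average number of components per forest can always be kept at most $\frac13\log_2K+3$, which is optimal up to an additive term $\frac13\log_2\log_2K+O(1)$. Balanced binary trees divided into three forests are asymptotically a worst case.

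**Keywords:** Spanning trees, Edge partitions, Quadratic 0-1 programming

## 1 Introduction

Let $G=(V,E)$ be a connected graph on $n$ vertices, with a cost $q_{ij}$ for each pair of edges. The quadratic minimum spanning tree problem (QMSTP) [1] asks for a spanning tree whose incidence vector minimizes $\sum_{i,j\in E}q_{ij}x_ix_j$.

For each divisor $K$ of $n-1$, Pereira, Gendreau and da Cunha [10] formulate QMSTP with one binary variable per forest of $K$ edges. The selected forests must partition a spanning tree. Forests may be discarded as long as every spanning tree keeps one partition, and doing so shrinks the model without weakening its linear programming (LP) bound. Proposition 4 of [10] shows that connected forests suffice for $K=2$, and that forests with at most two components suffice for $K=3,4$. We study how this sequence continues.

Write $|T|$ for the number of edges of a tree $T$. For an edge set $H$, let $\kappa(H)$ be the number of components of the graph formed by these edges and their endpoints. If $|T|=NK$, a *$K$-partition* of $T$ is a partition of its edges into sets $H_1,\dots,H_N$ of size $K$. Define

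$$c(K)=\sup_T\ \min\ \max_i\kappa(H_i),\qquad \bar c(K)=\sup_T\ \min\ \frac1N\sum_i\kappa(H_i).$$

Here $T$ ranges over the trees whose size is a positive multiple of $K$, and the minima are over the $K$-partitions of $T$. Logarithms are in base 2 unless indicated otherwise.

### 1.1 Literature Review

Later work on QMSTP bounds has used higher levels of reformulation-linearization [11], extended formulations [13] and semidefinite programming [4]. We are not aware of any work on $c(K)$ for $K>4$.

The equality $c(2)=1$ goes back to Kotzig [8]. Jünger, Reinelt and Pulleyblank [7] obtain connected parts of larger size under edge-connectivity assumptions, which trees do not satisfy.

Dividing the *vertices* of a tree into $k$ equal sets is the minimum $k$-section problem. Feldmann and Foschini [5] study its complexity and its irregular behavior on binary trees. Fernandes, Schmidt and Taraz [6] bound the number of cut edges in terms of $k$, the maximum degree and the diameter. A standard tool in this area removes a subtree whose size is within a factor 2 of a target. It readily yields $c(K)\le\log(K+1)$, as we recall in Section 2.1.

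The closest sharp result we know concerns two parts. Bei and Suksompong [2] let two agents divide the edges of a graph, regarded as a continuous resource. With $k+1$ connected pieces in total, both can be guaranteed a share $\frac12-\frac1{2\cdot3^k}$, and this is tight. Precision $1/K$ therefore costs about $\log_9K$ pieces per agent. We show that, in our problem with arbitrarily many parts, the correct base is 8.

Our proof borrows two ideas. The chains of Section 2.2 are a coarser form of the contiguous labelings of [2]. The joint treatment of rooted and unrooted chains follows the anchored and free layouts used for the minimum linear arrangement of trees [12]. The constant $\frac13$ also appears in Chung's optimal arrangement of the complete binary tree [3]. Here it has to be established for every tree, whatever its degrees.

### 1.2 Outline of the Paper and Main Contributions

Our main result is the following.

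**Theorem 1.** *For every $K\ge2$,*

$$\tfrac13\log K-\tfrac13\log\log K-\tfrac43\ \le\ \bar c(K)\ \le\ \tfrac13\log K+3 .$$

*Moreover, as $K\to\infty$,*

$$\bar c(K)\ \le\ c(K)\ \le\ \tfrac13\log K+O\big(\sqrt{\log K}\,\log\log K\big).$$

In Section 2, we show that the edges of any tree $T$ can be ordered so that an average initial or final segment has at most $1+\frac16\log|T|$ components. In Section 3, we obtain both upper bounds by cutting such orders at equally spaced positions. Section 4 proves the lower bound. Section 5 gives the consequences for general graphs and for the formulations of [10].

## 2 Limbs, Chains and Edge Orders

Let $h(p_1,\dots,p_k)=-\sum_ip_i\log p_i$ be the entropy function, which is concave, and abbreviate $h(t,1-t)$ by $h(t)$.

### 2.1 Bounds from Removing Limbs

Consider a tree rooted at $r$. A *branch* at $v$ consists of the edge from $v$ to one of its children and all edges below that child. A *limb* at $v$ is a nonempty union of branches at $v$. The edges outside the limb form a subtree containing $r$ and $v$, called the *rest*. If the limb is the whole tree, the rest is the single vertex $r$.

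A limb at $v$ with at least two edges is either the union of two edge-disjoint limbs at $v$, or a single branch. In the latter case, deleting its top edge leaves a limb.

**Lemma 1.** *For every integer $R$ with $1\le R\le|T|$, a rooted tree $T$ has a limb $B$ with $R/2<|B|\le R$.*

*Proof.* If $|T|=R$, take $T$. Otherwise consider a smallest limb with more than $R$ edges. If it is a single branch, deleting its top edge gives a limb with exactly $R$ edges. If not, split it into two limbs and take the larger. □

Suppose that we must collect exactly $R$ edges. We remove a limb given by Lemma 1 and repeat on the rest, with the number $R'$ of edges still missing. Since $R'+1\le(R+1)/2$,

$$\text{exactly $R$ edges can be removed as at most }\lfloor\log(R+1)\rfloor\text{ limbs, leaving a tree.}\tag{1}$$

**Proposition 1.** *We have $c(K)\le\lfloor\log(K+1)\rfloor$ for all $K$, and $c(K)=2$ for $3\le K\le6$.*

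*Proof.* The upper bound follows by applying (1) repeatedly with $R=K$. For $K\ge3$, join three paths of lengths $K-1$, $K-1$ and $2$ at a common end. In any partition of this tree into two subtrees, one of them lies within a single path, so it has fewer than $K$ edges. Hence $c(K)\ge2$. □

### 2.2 Bounds from Recursive Chains

A *chain* of a tree $T$ is a sequence $\mathcal C=(W_1,\dots,W_k)$ of subtrees, called *blocks*, whose edge sets partition that of $T$, such that $W_1\cup\dots\cup W_i$ and $W_i\cup\dots\cup W_k$ are connected for every $i$. The chain *starts at* $r$ if $r$ is a vertex of $W_1$. Put $p_i=|W_i|/|T|$. The chain is *proper* if every block is a single edge or has $p_i\le2/3$.

We shall split $T$ into a chain, split each block into a chain, and so on. The aim is that, on logarithmic average, each round divides the size by 8. A single round cannot always achieve this, so we carry the deficit in a potential $\varphi$. Define

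$$\operatorname{val}(\mathcal C)=\sum_ip_i\big(3+\log p_i+\varphi(W_i)\big),\qquad \operatorname{sp}(\mathcal C)=\sum_i\sqrt{p_i}.$$

The *spread* $\operatorname{sp}$ is needed only for a variance estimate in Section 2.3. Set $\varphi(T)=-2$ if $T$ is a single edge. For $|T|\ge2$, set

$$f(T)=\min\{\operatorname{val}(\mathcal C):\mathcal C\text{ proper},\ \operatorname{sp}(\mathcal C)\le30\},\qquad\varphi(T)=\max\{f(T),0\}.$$

For $|T|\ge1$ and a vertex $r$, set

$$a(T,r)=\min\{\operatorname{val}(\mathcal C):\mathcal C\text{ proper and starting at }r,\ \operatorname{sp}(\mathcal C)\le20\}-1 .$$

These definitions are recursive in $|T|$, and an empty minimum is $+\infty$. The next result is the core of the paper.

**Proposition 2.** *For every tree $T$ with $|T|\ge1$ and every vertex $r$ of $T$,*

$$\varphi(T)\le\tfrac18,\qquad a(T,r)\le0,\qquad 2a(T,r)+3\varphi(T)\le0.\tag{2}$$

*Proof.* For a single edge, $a=0$ and $\varphi=-2$. Let $m=|T|\ge2$, and assume (2) for all smaller trees. These trees also satisfy

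$$3a+2\varphi=\tfrac23(2a+3\varphi)+\tfrac53a\le0.\tag{3}$$

We build chains of $T$ from two or three subtrees that partition its edges. Each subtree $T'$ is either kept as one block or *expanded from* one of its vertices $v$. Expanding means replacing $T'$ by a chain $\langle T',v\rangle$ that attains $a(T',v)$, or by the reversed chain $\langle T',v\rangle^{\rm rev}$. If $p(T')=|T'|/m$ and $\mathbf p$ is the vector of these relative sizes, the definitions give

$$\operatorname{val}=1-h(\mathbf p)+\sum_{T'\text{ kept}}p(T')\big(2+\varphi(T')\big)+\sum_{T'\text{ expanded}}p(T')\,a(T',v).\tag{4}$$

A kept subtree adds $\sqrt{p(T')}$ to the spread, and an expanded one adds at most $20\sqrt{p(T')}$. The resulting chain is proper if every kept subtree is a single edge or has relative size at most $2/3$, which will always be the case. Subtrees without edges are omitted.

*The bound on $\varphi$.* Let $v$ be a centroid of $T$, and root $T$ at $v$ for the moment. Every branch at $v$ has at most $(m+1)/2$ edges.

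Suppose that some branch has exactly that many. Let $T_3$ be its top edge $v_1v_2$. Removing this edge leaves trees $T_1\ni v_1$ and $T_2\ni v_2$ with $(m-1)/2\ge1$ edges each.

Otherwise, every branch has at most $m/2$ edges. Start with one limb per branch, and merge the two smallest limbs as long as there are at least four. This yields limbs with $m/2\ge|T_1|\ge|T_2|\ge|T_3|$, where $T_3$ may be absent. Put $v_1=v_2=v$.

In both cases, $(\langle T_1,v_1\rangle^{\rm rev},T_3,\langle T_2,v_2\rangle)$ is a chain of spread at most $1+20\sqrt2<30$. By (4) and the induction hypothesis,

$$f(T)\le1-h(p_1,p_2,p_3)+\tfrac{17}8p_3,\qquad\text{where }\tfrac12\ge p_1\ge p_2\ge p_3 .$$

The right-hand side is convex. Its domain is the triangle with vertices $(\frac12,\frac12,0)$, $(\frac12,\frac14,\frac14)$ and $(\frac13,\frac13,\frac13)$, where it takes the values $0$, $\frac1{32}$ and $\frac{41}{24}-\log3$. The last is less than $\frac18$, because $3^{12}>2^{19}$. Hence $\varphi(T)\le\frac18$.

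For the other two inequalities, root $T$ at $r$.

*Case A: some limb $B$, at a vertex $v$, has a rest $U$ of relative size $u\ge\frac19$, and either $u\le\frac13$ or $U$ is a single edge.*

The chain $(U,\langle B,v\rangle)$ starts at $r$. Since $u\le\frac12$, its spread is at most $\sqrt{1/2}+20\sqrt{8/9}<20$. By (4),

$$a(T,r)\le u\big(2+\varphi(U)\big)-h(u).$$

If $U$ is a single edge, this equals $-h(u)\le-h(\frac19)<-\frac12$. Otherwise it is at most the convex function $\frac{17}8u-h(u)$, which is below $-0.26$ at $u=\frac19$ and below $-0.20$ at $u=\frac13$. Thus $a(T,r)\le-\frac3{16}$. Together with $\varphi(T)\le\frac18$, this proves (2).

*Case B: no such limb exists.*

Let $B$ be a smallest limb with more than $8m/9$ edges, say at $v$. Let $U$ be its rest, of relative size $u<\frac19$.

Suppose that $B$ is a single branch. Deleting its top edge gives a limb whose rest has relative size at least $\frac19$, by minimality. That rest is either a single edge or has relative size at most $2u<\frac13$. This is Case A, a contradiction.

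So $B$ is the union of two limbs $T_1,T_2$ at $v$, with $|T_1|\ge|T_2|$. Minimality gives $|T_1|\le8m/9$, and the failure of Case A then gives $|T_1|<2m/3$. Consequently,

$$t=|T_2|/|B|\in[\tfrac14,\tfrac12].$$

Consider the three chains

$$(U,T_2,\langle T_1,v\rangle),\qquad(U,T_1,\langle T_2,v\rangle),\qquad(\langle T_1,v\rangle^{\rm rev},U,\langle T_2,v\rangle).$$

The first two start at $r$ and have spread at most $2+20\sqrt{2/3}<20$. The third has spread less than 30. Write $a_i=a(T_i,v)$ and $\varphi_i=\varphi(T_i)$, and put

$$\begin{aligned}
\alpha_1&=(1-t)a_1+t(2+\varphi_2)-h(t),\\
\alpha_2&=ta_2+(1-t)(2+\varphi_1)-h(t),\\
\beta&=1+(1-t)a_1+ta_2-h(t).
\end{aligned}$$

The entropy in (4) equals $h(u)+(1-u)h(t)$. Since $h(u)\ge u\log9\ge\frac{25}8u$, the term $-h(u)$ absorbs the whole contribution of $U$, which is at most $(3+\frac18)u$. Therefore

$$a(T,r)\le(1-u)\min\{\alpha_1,\alpha_2\},\qquad f(T)\le(1-u)\beta.\tag{5}$$

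The induction hypothesis and (3) give the following three estimates.

For $0\le t\le\frac25$,

$$\alpha_1\le\tfrac{17}8t-h(t)\le0 .$$

For $\frac25\le t\le\frac12$,

$$\begin{aligned}3\alpha_1+2\alpha_2&=(1-t)(3a_1+2\varphi_1)+t(2a_2+3\varphi_2)+4+2t-5h(t)\\&\le4+2t-5h(t)\le0 .\end{aligned}$$

For $\frac14\le t\le\frac12$,

$$\begin{aligned}2\alpha_1+3\beta&=5(1-t)a_1+t(3a_2+2\varphi_2)+3+4t-5h(t)\\&\le3+4t-5h(t)\le0 .\end{aligned}$$

In each estimate, the last inequality follows by convexity from the endpoint values, using $h(0)=0$, $h(\frac14)>0.81$, $h(\frac25)>0.97$ and $h(\frac12)=1$.

By (5), the first two estimates give $a(T,r)\le0$, and the third gives $2a(T,r)+3f(T)\le0$. Since $\varphi(T)=\max\{f(T),0\}$, this proves (2). □

### 2.3 A Random Edge Order

Split $T$ by a chain attaining $f(T)$, and split the blocks in the same way until only single edges remain. Each edge $x$ then lies in a nested sequence of blocks

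$$T=W_0\supset W_1\supset\dots\supset W_D=\{x\},\qquad |W_j|\le\tfrac23|W_{j-1}|.$$

Give every block with at least two edges, including $T$, an independent fair sign. The sign says whether the chain of that block is read forwards or backwards. This defines a linear order of the edges, in which two edges are compared in the chain of the smallest block containing both.

Let $P(x)$ consist of $x$ and all earlier edges, and let $S(x)$ consist of $x$ and all later edges.

**Proposition 3.** *Let $1\le|T|\le K$ and $L=\log K$. Let $x$ be a uniformly random edge of $T$, independent of the signs. Then*

$$\mathbb E\,\kappa(P(x))\le1+L/6.\tag{6}$$

*There is an absolute constant $C$ such that, if $L\ge16$,*

$$\Pr\big[\kappa(P(x))>L/6+C\sqrt L\log L\big]\le3/L^2.\tag{7}$$

*The same bounds hold for $S(x)$.*

*Proof.* Changing all signs exchanges $P(x)$ and $S(x)$, so we treat $P(x)$ only. We may assume $|T|\ge2$.

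*Components.* Let $A_j$ be the union of the blocks read before $W_j$ in the chain of $W_{j-1}$. Then $P(x)=\{x\}\cup A_D\cup\dots\cup A_1$. If $A_j$ is nonempty, both $A_j$ and $A_j\cup W_j$ are connected, so some edge $e_j$ of $W_j$ shares a vertex with $A_j$. If $A_j$ is empty, let $e_j$ be any edge of $W_j$. We fix these choices in advance, so that $e_j$ depends only on $W_j$ and on the sign of $W_{j-1}$. The two possible values of $e_j$ are the *ports* of $W_j$.

Let $Y_j=1$ if $e_j$ comes after $x$, and $Y_j=0$ otherwise. If $Y_j=0$, then $e_j$ belongs to $\{x\}\cup A_D\cup\dots\cup A_{j+1}$, so adding $A_j$ to this set creates no new component. Hence

$$\kappa(P(x))\le1+\sum_{j=1}^DY_j.\tag{8}$$

Given $x$ and the sign of $W_{j-1}$, either $e_j=x$, or the order of $e_j$ and $x$ is decided by the sign of one block $W_t$ with $t\ge j$. Thus $\mathbb E[Y_j\mid x]\le\frac12$. Also $Y_D=0$.

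*Mean depth.* Reveal $W_1,W_2,\dots$ in turn. Put

$$X_j=3+\log\frac{|W_j|}{|W_{j-1}|}+\varphi(W_j)-\varphi(W_{j-1})$$

for $j\le D$, and $X_j=0$ for $j>D$. Given $W_{j-1}$, the edge $x$ is uniform in it. If $|W_{j-1}|\ge2$, the conditional mean of $X_j$ is therefore $f(W_{j-1})-\varphi(W_{j-1})\le0$. By Proposition 2,

$$\sum_jX_j=3D-\log|T|-2-\varphi(T)\ge3D-L-3.\tag{9}$$

Thus $\mathbb E D\le L/3+1$, and (8) gives (6).

*Tail of the depth.* We have $D\le\log_{3/2}K\le2L$. For $j\le D$, Proposition 2 gives $\log(|W_j|/|W_{j-1}|)\le X_j\le\frac{25}8$. Since $p\log^2p\le5\sqrt p$ on $(0,1]$ and the spread is at most 30, the conditional mean of $X_j^2$ is at most 160.

Take $\eta=L^{-1/2}\le\frac14$. The inequality $e^y\le1+y+y^2$, valid for $y\le1$, yields

$$\mathbb E\exp\Big(\eta\sum_jX_j\Big)\le(1+160/L)^{2L}\le e^{320}.$$

By Markov's inequality and (9), $D\le L/3+O(\sqrt L\log L)$ except with probability at most $L^{-2}$.

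*Tail of the sum in (8).* Put $\tau=\lceil6\log L\rceil$. Call $x$ *regular* if there is no $j$ with $1\le j\le D-\tau$ such that $W_{j+\tau}$ contains a port of $W_j$. At most one block $\tau$ levels below $W_j$ contains a given port, and it has at most $(2/3)^\tau|W_j|$ edges. So $x$ fails to be regular with probability at most $4L(2/3)^\tau\le L^{-2}$.

Fix a regular $x$. Each $Y_j$ depends on at most three signs, all belonging to blocks among $W_{j-1},\dots,W_{j+\tau-1}$. Let $b_t$ be the number of variables $Y_j$ that depend on the sign of $W_t$. Then $b_t\le\tau+1$ and $\sum_tb_t\le6L$, so $\sum_tb_t^2\le6L(\tau+1)$.

McDiarmid's inequality [9] states that a function of independent variables, which changes by at most $b_t$ when the $t$-th variable changes, exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum_tb_t^2)$. Taking $s^2=6L(\tau+1)\ln L$, we get $\sum_jY_j\le D/2+O(\sqrt L\log L)$ except with probability at most $L^{-2}$.

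Adding the three failure probabilities proves (7). □

## 3 Partitioning Algorithms

A *piece* is a subtree with at least one and at most $K$ edges. The following procedure takes a cyclic list of edge-disjoint pieces with $NK$ edges in total.

**Algorithm 1:**

1. Order the edges of each piece at random, as in Section 2.3.
2. Write these orders around a circle, following the list.
3. Starting at a uniformly random position, cut the circle into $N$ arcs of $K$ edges each.

Consider an arc $H$ with first edge $x$ and last edge $y$. Let $b(H)$ count the pieces contained in $H$ that contain neither $x$ nor $y$. Since no piece has more than $K$ edges, $H$ is the union of these pieces with $S(x)$ and $P(y)$, each of the latter taken in its own piece. Hence

$$\kappa(H)\le\kappa(S(x))+\kappa(P(y))+b(H).\tag{10}$$

Whatever the signs are, the first edge of the $i$-th arc is uniform over the $NK$ edges, and so is its last edge. After conditioning on the piece that contains such an edge, Proposition 3 applies to it.

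### 3.1 The Average Number of Components

**Proposition 4.** *For every $K$, $\bar c(K)\le\frac13\log K+3$.*

*Proof.* Let $|T|=NK$. Remove limbs by Lemma 1 with $R=K$ as long as at least $K$ edges remain. Any leftover edges form one last piece. All other pieces have more than $K/2$ edges, so there are at most $2N$ pieces.

Run Algorithm 1. The first edges of the arcs lie in $N$ distinct pieces, so $\sum_Hb(H)\le N$. By (6) and (10), the expected total number of components is at most $N(2+\frac13\log K)+N$. Some outcome is no worse than this. □

### 3.2 The Maximum Number of Components

Since $N$ is arbitrary, (7) does not allow a union bound over all arcs. We therefore work in groups of about $\log K$ arcs. Such a group is small enough for the union bound. It is also large enough to absorb the extra pieces needed to make its size an exact multiple of $K$.

**Proposition 5.** *If $L=\log K\ge16$, then $c(K)\le L/3+2C\sqrt L\log L+3$.*

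*Proof.* Let $|T|=NK$ and $\ell=\lceil L\rceil$. Call a piece *large* if it has more than $K/2$ edges, and *small* otherwise. If $N<\ell$, form a single group from the pieces used in Proposition 4. At most one of them is small.

If $N\ge\ell$, write $N$ as a sum of integers $N_g$ with $\ell\le N_g<2\ell$. Fill groups of $N_gK$ edges one after another. To do so, repeatedly apply Lemma 1 to the remaining tree, with $R$ equal to the minimum of $K$ and the number of edges that the current group still lacks. The steps with $R=K$ produce at least $N_g\ge\ell$ large pieces. By (1), the other steps produce at most $L$ pieces.

In both cases, each group can be listed cyclically with no two small pieces adjacent. Run Algorithm 1 on this list. An arc contains at most one whole large piece, hence at most three whole pieces, so $b(H)\le3$.

Apply (7) to the first and last edges of the fewer than $2\ell$ arcs of the group. All these bounds hold together with probability at least $1-12\ell/L^2>0$. Choose such an outcome for each group and use (10). □

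## 4 Lower Bounds

Let $B_0$ be a single vertex, and let $B_1$ be an edge rooted at one end. For $s\ge2$, the root of $B_s$ has two children, which are the roots of $B_{\lceil s/2\rceil-1}$ and $B_{\lfloor s/2\rfloor-1}$. Thus $|B_s|=s$.

A forest of $K$ edges is one third of $B_{3K}$, whereas the limbs near the root are close to dyadic fractions of it. The proof below shows that this discrepancy costs, on average, one extra component per level.

**Proposition 6.** *Let $K\ge2$ and $M\ge1$. Let $T$ consist of $M$ copies of $B_{3K}$ with their roots identified. Every $K$-partition $H_1,\dots,H_{3M}$ of $T$ satisfies*

$$\sum_i\kappa(H_i)\ge M(\log K-\log\log K-4).$$

*Proof.* Give color $i$ to the edges of $H_i$, and let $\Gamma=\sum_i\kappa(H_i)$. Let $\nu(v)$ be the number of colors at the vertex $v$. The number of components of a forest is its number of vertices minus its number of edges, so

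$$\Gamma=1+\sum_v(\nu(v)-1).$$

Separate the $M$ copies, so that all degrees are at most 3. Give each vertex a most frequent color among its edges. A *mismatch* is an incident vertex-edge pair with different colors. A non-root vertex $v$ has exactly $\nu(v)-1$ mismatches, and each root has at most one. The total number $k$ of mismatches thus satisfies

$$k\le\Gamma+M.\tag{11}$$

Let $k_j$ count the vertices at depth $j$ whose color differs from that of their parent. The edge above such a vertex carries a mismatch, so $\sum_jk_j\le k$.

Put $L=\log K$, $J=\lfloor\log(K/L)\rfloor$ and $w=3K+2$. Then $0\le J\le L$ and $w/2^J\ge3L$. Let $s_v$ be the number of edges below $v$. Passing to a child halves $s_v+2$, rounding up or down. It follows that, for $j\le J$, each copy has $2^j$ vertices at depth $j$, and they satisfy $|s_v+2-w/2^j|<1$. Deeper vertices satisfy $s_v\le w/2^J$.

*The cost of one level.* For $j\le J$, let $n_{ij}$ count the vertices of color $i$ at depth $j$, and set

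$$z_{ij}=(-1)^j\big(n_{ij}-2^j/3\big)+\tfrac13 .$$

These numbers are integers, because $(-2)^j\equiv1\pmod3$. They satisfy $\sum_iz_{ij}=M$ and

$$z_{ij}+2z_{i,j-1}-1=(-1)^j(n_{ij}-2n_{i,j-1}).\tag{12}$$

Each vertex counted by $k_j$ contributes $+1$ to one of the differences $n_{ij}-2n_{i,j-1}$ and $-1$ to another. The other vertices contribute nothing. So the positive parts of (12) sum over $i$ to at most $k_j$.

Write $z^\pm=\max\{\pm z,0\}$. All integers $z,z'$ satisfy

$$(z'+2z-1)^+\ge z^+-(z')^-.$$

Indeed, this is trivial for $z\le0$, and follows from $2z-1\ge z$ for $z\ge1$. Let $g_j=\sum_iz_{ij}^-$, so that $\sum_iz_{ij}^+=M+g_j$. We obtain $k_j\ge M+g_{j-1}-g_j$, and therefore

$$\sum_{j=1}^Jk_j\ge MJ-g_J.\tag{13}$$

*The last level.* Let $d_i=n_{iJ}-2^J/3$. Since $\sum_id_i=0$, we have $g_J\le\frac12\sum_i|d_i|$.

Let $K_i$ count the edges whose upper endpoint has color $i$. As $|H_i|=K$, we have $\sum_i|K_i-K|\le2k$. Let $\chi_i$ be the indicator of color $i$, and let $\hat v$ be the parent of $v$. Telescoping along the paths from the roots gives

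$$K_i=\sum_{v\text{ root}}\chi_i(v)s_v+\sum_{v\text{ non-root}}\big(\chi_i(v)-\chi_i(\hat v)\big)s_v .$$

Replace $s_v$ by $w/2^j$ at each depth $j\le J$, and by 0 at greater depths. The right-hand side becomes $wn_{iJ}/2^J$. Put $k'=\sum_{j>J}k_j$. Summed over $i$, the absolute change caused by this replacement is at most $2M+6k+2k'w/2^J$. Since $w/3-K=\frac23$, we conclude that

$$\frac w{2^J}\sum_i|d_i|\le4M+8k+\frac{2k'w}{2^J},\qquad\text{so}\qquad g_J\le\frac{2M+4k}{3L}+k'.$$

Together with (13), this gives

$$k\ge MJ-\frac{2M+4k}{3L}.$$

If $k<MJ$, then $k<ML$ and the last fraction is at most $2M$. So $k\ge M(J-2)$ in every case. By (11), $\Gamma\ge M(J-3)\ge M(L-\log L-4)$. □

Dividing by $3M$ gives the lower bound in Theorem 1. Propositions 4 and 5 give the upper bounds, so the theorem is proved. The case $M=1$ shows that three parts and maximum degree 3 already force the constant $\frac13$.

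## 5 Consequences for Graphs and Formulations

**Corollary 1.** *The values $c(K)$ and $\bar c(K)$ are unchanged if trees are replaced by arbitrary connected graphs in their definition.*

*Proof.* Fix a spanning tree of the graph. Detach one end of every other edge and give it a new vertex. The result is a tree with the same edges. Partition this tree, and then identify the new vertices with the original ones. No part gains a component. □

Formulation $F_2$ of [10] has a binary variable $s_H$ and an interaction vector $\mathbf t_H$ for each forest $H$ of $K$ edges. The constraints $x_i=\sum_{H\ni i}s_H$ link them to the spanning tree $\mathbf x$. Let $F_2^c$ be obtained by fixing $s_H$ and $\mathbf t_H$ to zero whenever $\kappa(H)>c$.

**Corollary 2.** *Formulation $F_2^c$ has the QMSTP optimum as its value, on all instances with $K\mid n-1$, if and only if $c\ge c(K)$. Its LP bound is at least that of $F_2$. It uses at most $n^c(8\Delta)^K$ forests if $G$ has maximum degree $\Delta$. For fixed $K$, it uses $O(n^{K+c})$ forests on any simple graph.*

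*Proof.* The selected forests of an integer solution form a $K$-partition of $\mathbf x$. Conversely, a $K$-partition into allowed forests extends to a solution of the correct cost, by setting $\mathbf t_H=s_H\mathbf x$ and the linearization variables $y_{ij}=x_ix_j$. Since $F_2^c$ is a restriction of the exact formulation $F_2$, it is exact for $c\ge c(K)$. For $c<c(K)$, it is infeasible when $G$ is a tree with no allowed partition.

Fixing variables cannot decrease the LP bound.

An allowed forest is specified by at most $c$ roots, by the sizes of its components (fewer than $2^K$ choices), by their shapes as rooted plane trees (at most $4^K$ choices), and by one neighbor for each edge (at most $\Delta^K$ choices). This gives the first count. The second holds because such a forest has at most $K+c$ vertices. □

For fixed $K$, the unrestricted formulation uses $\Theta(n^K)$ forests on connected graphs of bounded degree and $\Theta(n^{2K})$ on complete graphs. With $c=c(K)$, these exponents fall to at most $c(K)$ and $K+c(K)$, where $c(K)=(\frac13+o(1))\log K$.

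## 6 Conclusion

We determined the asymptotic number of components needed to partition a tree into forests of $K$ edges. It is $(\frac13+o(1))\log_2K$, both for the average forest and for the worst one. This is also the threshold at which a limit on the number of components preserves the exactness of the hierarchy in [10]. We have not tested the restricted formulations computationally.

The second-order term remains open. Our bounds place $c(K)-\frac13\log K$ between $-\frac13\log\log K-\frac43$ and $O(\sqrt{\log K}\log\log K)$. It would also be useful in practice to know the largest $K$ with $c(K)=2$, which is at least 6 by Proposition 1 and finite by Proposition 6.

## References

[1] A. Assad and W. Xu. The quadratic minimum spanning tree problem. *Naval Research Logistics*, 39(3):399–417, 1992.

[2] X. Bei and W. Suksompong. Dividing a graphical cake. arXiv:1910.14129, 2019.

[3] F. R. K. Chung. A conjectured minimum valuation tree. *SIAM Review*, 20:601–604, 1978.

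[4] F. de Meijer, M. Siebenhofer, R. Sotirov, and A. Wiegele. Spanning and splitting: Integer semidefinite programming for the quadratic minimum spanning tree problem. arXiv:2410.04997, 2024.

[5] A. E. Feldmann and L. Foschini. Balanced partitions of trees and applications. *Algorithmica*, 71(2):354–376, 2015.

[6] C. G. Fernandes, T. J. Schmidt, and A. Taraz. Approximating the minimum $k$-section width in bounded-degree trees with linear diameter. arXiv:1708.06431, 2017.

[7] M. Jünger, G. Reinelt, and W. R. Pulleyblank. On partitioning the edges of graphs into connected subgraphs. *Journal of Graph Theory*, 9(4):539–549, 1985.

[8] A. Kotzig. From the theory of finite regular graphs of degree three and four. *Časopis pro pěstování matematiky*, 82:76–92, 1957.

[9] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

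[10] D. L. Pereira, M. Gendreau, and A. S. da Cunha. Lower bounds and exact algorithms for the quadratic minimum spanning tree problem. *Computers & Operations Research*, 63:149–160, 2015. Numbering refers to the preprint of December 2013.

[11] B. Rostami and F. Malucelli. Lower bounds for the quadratic minimum spanning tree problem based on reduced cost computation. *Computers & Operations Research*, 64:178–188, 2015.

[12] Y. Shiloach. A minimum linear arrangement algorithm for undirected trees. *SIAM Journal on Computing*, 8(1):15–32, 1979.

[13] R. Sotirov and Z. Verchère. The quadratic minimum spanning tree problem: Lower bounds via extended formulations. arXiv:2102.10647, 2021.
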